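# The Complexity of Instance-Specific Noise in Private Data Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Smooth sensitivity allows any function to be released privately, with an error governed by the behavior of the function near the actual database. We ask whether this accuracy can be reached in polynomial time, by any mechanism at all, when the function is efficiently computable and its code is public. We prove that it can if and only if NP ⊆ BPP. The hardness applies to a single bit, on databases where that bit survives arbitrary changes to 49% of the entries.

Our technique also applies to untrusted programs. Unless NP has randomized quasi-polynomial algorithms, no efficient curator can be private on all programs and approach the accuracy of Laplace noise on those whose *global* sensitivity is 1. These worst-case results use a polynomially small privacy parameter. Under an assumption on learning parity with noise, we obtain hardness at $\epsilon=1/\mathrm{polylog}(n)$, including for a natural query: whether a system of linear equations is consistent.

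**Keywords:** differential privacy, smooth sensitivity, privacy wrappers, NP-hardness, error-correcting codes.

## 1 Introduction

A curator who publishes statistics under differential privacy must perturb them, and the size of the perturbation decides whether they are useful. The first general method scaled the noise to the worst-case influence of one individual [10]. Nissim, Raskhodnikova and Smith [19] showed that it suffices to use the *smooth sensitivity*, which discounts databases far from the actual one. Propose-test-release [9], inverse sensitivity [3] and privacy wrappers [17, 18, 1] followed. All of these establish that a function that is stable near the database can be released accurately there. In general, all of them search a neighborhood of the database, which takes exponential time.

The authors of [19] saw this difficulty. They gave efficient algorithms for particular functions, observed that smooth sensitivity can be NP-hard to approximate, and proposed sample and aggregate for queries submitted as programs. That method is automatic, but it sees the query only on small samples of the data.

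Is the cost of instance-specific noise due to these methods, or to the problem itself? Hardness of smooth sensitivity does not answer this question, because a mechanism need not compute it. Section 2.1 gives an example. Oracle lower bounds do not answer it either, because a curator can read the program. We show that the cost is due to the problem.

**Instance-Specific Accuracy.** We construct a Boolean query that is easy to evaluate and has exponentially small smooth sensitivity on the databases of interest. Any efficient private mechanism that returns its value on those databases yields a randomized polynomial-time algorithm for 3SAT. Conversely, such an algorithm makes smooth sensitivity efficient for every query.

**Untrusted Programs.** A much weaker goal is to be accurate only on queries of global sensitivity 1, while remaining private on all queries [16]. Deciding which queries have sensitivity 1 is clearly hard, but the curator is not asked to decide this. We show that the weaker goal is intractable as well.

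We now give the definitions, review earlier work and state the results.

### 1.1 Privacy Definition

A database is a vector $x\in D^n$, where $D=\{0,1\}^\ell$. We write $d(x,y)$ for the number of entries in which $x$ and $y$ differ.

**Definition 1.1** (Differential privacy, see [10, 19])**.** *An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal A(x)\in S]\le e^\epsilon\Pr[\mathcal A(y)\in S]+\delta$ for every set $S$ of outputs, whenever $d(x,y)=1$.*

A *query* is a Boolean circuit computing a function $f:D^n\to\mathbb Z$. A *curator* is a randomized algorithm that receives $f$, $x$ and $\epsilon,\delta\in(0,1)$, and is $(\epsilon,\delta)$-differentially private in $x$ for every $f$. It is *efficient* if its running time is polynomial in the size of $f$, $1/\epsilon$ and $\log(1/\delta)$. Nothing restricts how it uses the circuit. All our lower bounds allow $\delta=\epsilon$.

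### 1.2 Calibrating Noise, and Its Cost

**Definition 1.2** ([10, 19])**.** *The local, global and $\beta$-smooth sensitivities of $f$ are*

$$LS_f(x)=\max_{d(x,y)=1}|f(x)-f(y)|,\qquad GS_f=\max_x LS_f(x),\qquad S^*_{f,\beta}(x)=\max_y LS_f(y)\,e^{-\beta d(x,y)}.$$

**Claim 1.3** ([19], Corollary 2.4)**.** *If $Z$ is a standard Cauchy variable, then releasing $f(x)+\frac{6}{\epsilon}S^*_{f,\epsilon/6}(x)\,Z$ is $(\epsilon,0)$-differentially private.*

Call $x$ *$K$-stable* for $f$ if $f(y)=f(x)$ whenever $d(x,y)\le K$. For Boolean $f$, this implies $S^*_{f,\beta}(x)\le e^{-\beta(K-1)}$.

The closest earlier work is by Linder, Raskhodnikova, Smith and Steinke [18]. They give black-box mechanisms that make $n^{O(1/\epsilon)}$ evaluations of a Boolean query. They also prove that $n^{\Omega(1/\epsilon)}$ evaluations are necessary, even when accuracy is required only for queries of low global sensitivity. Their proof plants two nearby databases with different values, in a way that few oracle calls cannot detect. We follow the same outline, but the pair must now stay hidden from an algorithm that sees the code. Related oracle lower bounds appear in [21, 6].

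Classical computational lower bounds for privacy use cryptography and concern large outputs, such as synthetic data [11, 22]. Georgiev and Hopkins [14] derive hardness of private estimation from hardness of robust estimation. In our main theorem the output is one bit, a robust algorithm for that bit is handed to the curator, and the assumption is worst-case.

### 1.3 The Complexity of Instance-Specific Accuracy

**Theorem 1.4** (Main)**.** *Let $a_0=239/240$ and fix any rational $a\in(0,a_0]$. The following are equivalent.*

1. *$\mathrm{NP}\subseteq\mathrm{BPP}$.*
2. *Some efficient curator, on every query $f$ and database $x$, has error at most $36\,S^*_{f,\epsilon/6}(x)/\epsilon$ with probability at least $2/3$.*
3. *Some efficient curator has the following property for all large $n$. When run on a Boolean query $f$ with $\epsilon=\delta=1/\lceil n^a\rceil$, it returns $f(x)$ with probability at least $2/3$ on every $0.49\,n^{a/a_0}$-stable database $x$.*

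For $a=a_0$, item 3 concerns only $0.49n$-stable databases. For every $a$, the smooth sensitivity on the databases of item 3 is $\exp(-n^{\Omega(1)})$. So if NP ⊄ BPP, efficient curators miss the accuracy of Claim 1.3 by a factor of $\exp(n^{\Omega(1)})$.

### 1.4 Enforcing a Claimed Sensitivity Bound

Given unlimited time, a curator can answer every query with $GS_f\le1$ to within $O(1/\epsilon)$, while staying private on all other queries [16, 18].

**Theorem 1.5.** *Fix $\gamma\in(0,1)$ and let $D=\{0,1\}$. Suppose an efficient curator, run with $\delta=\epsilon$, has error at most $2^{(\log n)^{1-\gamma}}/\epsilon$ with probability at least $2/3$ whenever $GS_f\le1$. Then NP has randomized quasi-polynomial-time algorithms.*

Both theorems have two limitations. First, $\epsilon$ is polynomially small. By the upper bound of [18], Theorem 1.4 cannot avoid this unless NP has subexponential algorithms. Second, the hard queries are built for the purpose. Section 5 addresses both points, but only under an average-case assumption. We do not know whether the natural query of Section 5.2 is NP-hard to release, or whether the conclusion of Theorem 1.5 can be strengthened to NP ⊆ BPP.

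## 2 Hidden Couplings

### 2.1 A Motivating Example: Minimum-Weight Bases

The smooth sensitivity of the cost of a minimum spanning tree is computable in polynomial time [19]. Replace the graph by a public binary matrix. Individual $i$ holds a weight $x_i\in\{0,\dots,\Lambda\}$ for column $i$, where $\Lambda=\mathrm{poly}(n)$. Let $f(x)$ be the least weight of a basis of the columns.

Smooth sensitivity now becomes hard. We have $f(x)>0$ exactly when the support of $x$ contains the support of a nonzero vector in the row space. If the row space has minimum distance $w$, it follows that $S^*_{f,\beta}(0)=\Lambda e^{-\beta(w-1)}$. Approximating $w$ within any constant factor is NP-hard [8, 7].

Nevertheless, $f$ is easy to release. Let $L_x(\theta)$ be the distance from $x$ to $\{y:f(y)\le\theta\}$. By the greedy property, this is the number of heaviest elements that must be dropped from a minimum-weight basis to bring its weight to at most $\theta$. Following the shifted inverse mechanism [12], set $\tau=\lceil\frac2\epsilon\ln(3n\Lambda+3)\rceil$. Sample $\theta\in\{0,\dots,n\Lambda\}$ with probability proportional to

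$$\exp\Big(-\tfrac\epsilon2\max\{L_x(\theta)-\tau,\ \tau-L_x(\theta-1)\}\Big).$$

The maximum has sensitivity 1, so this is private. It is nonpositive for the least $\theta$ with $L_x(\theta)\le\tau$. Hence, with probability at least $2/3$, the output satisfies $L_x(\theta)<2\tau$ and $\theta\le f(x)$. The error is then at most $2e\tau\,S^*_{f,1/(2\tau)}(x)$, which matches Claim 1.3 up to a logarithmic factor in $\epsilon$.

A lower bound must therefore reason about the outputs of the curator, and not about the quantities it might compute.

### 2.2 Basic Framework

A reduction faces an obstacle. It can evaluate $f$ itself, so accuracy alone tells it nothing. Privacy constrains the curator on two nearby databases with different values. But if the reduction can write down such a pair, then it already knows that both are unstable, and the curator may fail on both.

We sample the two databases *separately*. If a given formula is satisfiable, a satisfying assignment couples the two samples so that they are always close. The reduction never sees this coupling. If the formula is unsatisfiable, both samples are stable.

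**Definition 2.1.** *Random databases $X_0,X_1$ are $r$-coupled if they have a joint distribution under which $d(X_0,X_1)\le r$ always.*

**Lemma 2.2.** *Run a curator $\mathcal A$ on a query $f$ with $\delta=\epsilon$. Given a threshold $\theta$ and samplers for $X_0,X_1$, one can distinguish the following cases with error probability $2^{-j}$, using $O(j)$ runs.*

- Close: *$X_0$ and $X_1$ are $\frac1{30\epsilon}$-coupled.*
- Accurate: *$\Pr[\mathcal A(X_0)\le\theta]\ge\frac23$ and $\Pr[\mathcal A(X_1)>\theta]\ge\frac23$.*

*Proof.* Changing one entry changes the probability of any event by at most $e^\epsilon-1+\delta\le3\epsilon$. So $\Pr[\mathcal A(X_1)>\theta]-\Pr[\mathcal A(X_0)>\theta]$ is at most $1/10$ in the first case. It is at least $1/3$ in the second. Estimate it to within $1/10$ by sampling. □

This is our only use of privacy. The couplings come from linear codes.

**Definition 2.3.** *A labelled code is a subspace $C\subseteq\mathbb F_2^m$, given by a basis, together with a linear map $\lambda:\mathbb F_2^m\to\mathbb F_2$ that is nonzero on $C$. Let $C_b=\{c\in C:\lambda(c)=b\}$. The label distance $w(C,\lambda)$ is the least Hamming weight of a word in $C_1$.*

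If $e\in C_1$ and $c$ is uniform in $C_0$, then $c+e$ is uniform in $C_1$. Thus the two uniform distributions are $w(C,\lambda)$-coupled, and both can be sampled without knowing a light word $e$.

A solvable system $He=s$ with $s\ne0$ defines a labelled code by $C_b=\{c:Hc=bs\}$. Its label distance is the weight of the sparsest solution.

**Theorem 2.4.** *There is an algorithm that takes an integer $M\ge10^5$ and a 3CNF formula $\phi$ with at most $M$ variables and at most $M$ clauses. In time $\mathrm{poly}(M)$ it outputs a system $He=s$ over $\mathbb F_2$, with $s\neq0$, and a positive integer $k\le M^{14}$, such that:*

- *if $\phi$ is satisfiable, some solution has weight at most $k$;*
- *otherwise, every solution has weight greater than $2Mk$.*

Hardness with a polynomial gap, and the construction behind it, are due to [20]. Appendix A gives a complete proof with these parameters.

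## 3 Releasing a Stable Bit

In this section we prove Theorem 1.4. The natural query would return the label of the codeword nearest to $x$. That query is stable when the label distance is large, but we cannot evaluate it efficiently.

Linear algebra does allow us to *detect* errors and to *correct erasures*. As in concatenated codes [13], we turn errors detected at one level into erasures at the next. The main observation is that over $t$ levels this wastes the distance of only one level, whereas the gap of Theorem 2.4 compounds at every level.

### 3.1 Encoding and Decoding

Fix a labelled code of length $m$ and a real number $R\ge1$.

The random encoding $\mathrm{Enc}_t(b)\in\{0,1\}^{m^t}$ is defined recursively. Let $\mathrm{Enc}_0(b)=b$. For $t\ge1$, choose $c$ uniformly in $C_b$ and concatenate independent samples of $\mathrm{Enc}_{t-1}(c_1),\dots,\mathrm{Enc}_{t-1}(c_m)$.

The decoder takes values in $\{0,1,\bot\}$. Let $\mathrm{Dec}_0(z)=z$. For $t\ge1$, compute $\mathrm{Dec}_t(z)$ as follows.

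1. Split $z$ into $m$ blocks $z_i$. Let $b_i=\mathrm{Dec}_{t-1}(z_i)$ and $E=\{i:b_i=\bot\}$.
2. If $|E|\ge R$, return $\bot$.
3. If there is exactly one $b$ for which some word of $C_b$ agrees with $(b_i)$ outside $E$, return $b$. Otherwise return $\bot$.

Step 3 is Gaussian elimination, so the decoder runs in time $\mathrm{poly}(m^t)$.

**Lemma 3.1.** *If $w(C,\lambda)\le k$, then $\mathrm{Enc}_t(0)$ and $\mathrm{Enc}_t(1)$ are $k^t$-coupled.*

*Proof.* The case $t=0$ is trivial. For $t\ge1$, let $e\in C_1$ have weight at most $k$, and use the words $c$ and $c+e$ at the top level. Where $e_i=0$, give both encodings the same block. Where $e_i=1$, use the coupling for $t-1$. Treat different blocks independently. □

**Lemma 3.2.** *Suppose $w(C,\lambda)\ge2R$, and let $x$ be in the support of $\mathrm{Enc}_t(b)$. For every $z$:*

1. *if $\mathrm{Dec}_t(z)=1-b$, then $d(x,z)\ge R^t$;*
2. *if $t\ge1$ and $\mathrm{Dec}_t(z)\ne b$, then $d(x,z)\ge R^{t-1}$.*

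*Proof.* We use induction on $t$. Part 1 is trivial for $t=0$. For $t\ge1$, let $c\in C_b$ be the top-level word of $x$. Call block $i$ *wrong* if $b_i=1-c_i$. By part 1 for $t-1$, each wrong block contributes at least $R^{t-1}$ to $d(x,z)$.

If the decoder returns $1-b$, then $|E|<R$ and some $c'\in C_{1-b}$ agrees with $(b_i)$ outside $E$. Since $c+c'\in C_1$, these words differ in at least $2R$ places. So more than $R$ blocks are wrong, which proves part 1.

For part 2, suppose $d(x,z)<R^{t-1}$. Then no block is wrong. If $t=1$, then $E$ is empty. If $t\ge2$, each block in $E$ contributes at least $R^{t-2}$, by part 2 for $t-1$. In both cases $|E|<R$. The word $c$ agrees with $(b_i)$ outside $E$. No word of $C_{1-b}$ does, since it would be within distance $|E|$ of $c$. So the decoder returns $b$. □

### 3.2 Packing Bits into Entries

To obtain stability under changes to a constant fraction of the entries, we scatter copies of each bit among the entries and decode by majority. This is a standard way to amplify distance [2, 15].

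**Proposition 3.3.** *Let $n\le R^{t-1}$ and $L=\lceil5000\ln(4m^t)\rceil$. In randomized time $\mathrm{poly}(m^t,n)$ one can construct a Boolean query $f$ on $n$ entries, and samplers for $X_0,X_1$, with the following properties.*

1. *If $w(C,\lambda)\le k$, then $X_0,X_1$ are $Lk^t$-coupled.*
2. *If $w(C,\lambda)\ge2R$, then with probability at least $1-2^{-n}$ over the construction, every $x$ in the support of $X_b$ is $0.49n$-stable and has $f(x)=b$.*

*Proof.* Let $N=m^t$. Create $L$ slots for each of the $N$ bit positions, and assign each slot to an independent uniform entry in $[n]$. This assignment is part of the query. Pad the entries to a common length. To sample $X_b$, draw $\mathrm{Enc}_t(b)$ and write each bit in its $L$ slots.

The query takes the majority of the slots of each position, which gives a word $z\in\{0,1\}^N$. It returns 1 if $\mathrm{Dec}_t(z)=1$, and 0 otherwise.

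Part 1 follows from Lemma 3.1. For part 2, say that a set of entries *controls* a position if it holds at least half of that position's slots. By Hoeffding's inequality, a fixed set of at most $0.49n$ entries controls a given position with probability at most $e^{-L/5000}\le1/(4N)$. These events are independent across positions. So the probability that some such set controls $n$ positions is at most

$$2^nN^n(4N)^{-n}=2^{-n}.$$

Outside this event, changing at most $0.49n$ entries changes fewer than $n\le R^{t-1}$ bits of $z$. By Lemma 3.2, the decoder still returns $b$. □

### 3.3 Using the Encoding: Proof of Theorem 1.4

*1 implies 2.* For each $j\le n$, the integer $\max_{d(x,y)\le j}LS_f(y)$ can be found by binary search with an NP oracle. These integers determine $S^*_{f,\epsilon/6}(x)$. If NP ⊆ BPP, we can compute them all efficiently with failure probability $\delta/100$.

Round the mechanism of Claim 1.3 to the nearest integer, and sample from it to within statistical distance $\delta/100$ by inverting the Cauchy distribution function. The result is within distance $\delta/50$ of an $(\epsilon,0)$-private mechanism, so it is $(\epsilon,\delta)$-private. Since $f(x)$ is an integer, rounding at most doubles the error. Finally, $\Pr[|Z|\le3]>0.79$.

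*2 implies 3.* Let $K=0.49n^{a/a_0}$. Then $\epsilon K=n^{\Omega(1)}$. On a $K$-stable database, the error bound is at most $36e^{-\epsilon(K-1)/6}/\epsilon$, which is below $1/2$ for large $n$. Round the answer.

*3 implies 1.* Given $\phi$, apply Theorem 2.4 with $M$ at least a large constant. If the system has no solution, then $\phi$ is unsatisfiable. Otherwise form its labelled code. Apply Proposition 3.3 with $R=Mk$, $t=17$ and $n_0=R^{16}$ entries. Here $n_0\le M^{240}$ and $L=O(\log M)$.

Add dummy entries, which the query ignores, for a total of $n=\lfloor n_0^{a_0/a}\rfloor$. All of this takes time $\mathrm{poly}(M)$, and

$$\epsilon\le n^{-a}\le2n_0^{-a_0}\le 2M/n_0.$$

If $\phi$ is satisfiable, the coupling distance is at most

$$Lk^{17}=\frac{Ln_0k}{M^{16}}\le\frac{Ln_0}{M^2}\le\frac1{30\epsilon}.$$

This is the close case of Lemma 2.2.

If $\phi$ is unsatisfiable, then with probability at least $1-2^{-n_0}$, all sampled databases are $0.49n_0$-stable and $f(X_b)=b$. Since $n^{a/a_0}\le n_0$, item 3 puts us in the accurate case with $\theta=1/2$. So Lemma 2.2 decides 3SAT. □

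*Remark 1.* The reduction uses one uniform family of queries, indexed by a public code and slot assignment. It therefore also rules out mechanisms designed for that family alone.

## 4 Queries of Low Global Sensitivity

The query of Section 3 is well behaved near valid encodings, but it may jump elsewhere. For Theorem 1.5 we multiply it by a factor that changes slowly and reaches zero before any jump. This requires an efficient, low-sensitivity estimate of the distance to a valid encoding. Tensor codes provide one.

### 4.1 Constructing the Query

Index the $n=m^t$ bits of a word $z$ by $[m]^t$. Let $V(z)$ be the number of axis-parallel lines on which $z$ is not a word of $C$. The tensor code $C^{\otimes t}$ is the set of words with $V(z)=0$. Changing one bit changes $V$ by at most $t$.

**Lemma 4.1.** *If $C$ has minimum distance at least $m/16$, then every $z$ is within distance $m^22^{45t}\,V(z)$ of $C^{\otimes t}$.*

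We defer the proof to Section 4.3.

**Proposition 4.2.** *Let $(C,\lambda)$ be a labelled code of length $m\ge32$. Let $n=m^t$ and $G=\lfloor n/(tm^32^{50t})\rfloor$. In time $\mathrm{poly}(n)$ one can construct a query $F:\{0,1\}^n\to\mathbb Z$, and samplers for $X_0,X_1$, with the following properties.*

1. *If $w(C,\lambda)\le k$, then $X_0,X_1$ are $k^t$-coupled.*
2. *If $C$ has minimum distance at least $m/16$, then $GS_F\le1$ and $F(X_b)=bG$ always.*

*Proof.* Let $X_b$ be uniform among the words $x\in C^{\otimes t}$ with $\lambda^{\otimes t}(x)=b$. If $e\in C_1$ has weight at most $k$, then $X_0+e^{\otimes t}$ is distributed as $X_1$. This proves part 1.

Use the decoder of Section 3.1 with $R=m/32$, and define

$$F(z)=\mathbf 1[\mathrm{Dec}_t(z)=1]\cdot\max\{0,\ G-\lceil V(z)/t\rceil\}.$$

Every $x\in C^{\otimes t}$ lies in the support of $\mathrm{Enc}_t(\lambda^{\otimes t}(x))$. This follows by induction. The $m$ blocks of $x$ lie in $C^{\otimes(t-1)}$. Their labels form a linear combination of lines in the first direction, and hence a word of $C$. So Lemma 3.2 applies to $x$. Since $V(x)=0$, we get $F(X_b)=bG$.

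Now let $z,z'$ be neighbors. The second factor of $F$ differs by at most 1 between them. If it vanishes at both, there is nothing to prove. Otherwise we may assume $V(z)<tG$. By Lemma 4.1, some $x\in C^{\otimes t}$ satisfies

$$d(x,z)<m^22^{45t}\,tG\le R^{t-1}/32.$$

The middle term is an integer, so $d(x,z')\le R^{t-1}/32$ as well. By Lemma 3.2, $z$ and $z'$ decode to the same bit. Hence $|F(z)-F(z')|\le1$. □

### 4.2 Using the Query: Proof of Theorem 1.5

We use the following theorem [8, 7]. For every constant $g>1$, given a nonzero binary linear code $C'$ of length $m'$ and a positive integer $w$, it is NP-hard to distinguish minimum distance at most $w$ from minimum distance greater than $gw$. Call these yes- and no-instances. Take $g=2^{52}$. We may assume $gw<m'$, and that $m'$ is large.

Extend $C'$ to a code $C$ of length $m=Am'$, where the constant $A$ is a large multiple of $g$. Each new coordinate is the parity of a random subset of the old ones. The subset contains each old coordinate independently with probability $1/(2gw)$.

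On a word of weight $j$, a new coordinate equals 1 with probability $\frac12\big(1-(1-\frac1{gw})^j\big)$. This exceeds $0.3$ when $j>gw$, and is at most $1/(2g)$ when $j\le w$. By Hoeffding's inequality and a union bound over at most $2^{m'}$ words, the following holds with high probability:

- for a no-instance, $C$ has minimum distance at least $m/16$;
- for a yes-instance, $C$ has a nonzero word of weight at most $k=m/g$.

Set $t=\lceil(\log m)^{1/\gamma}\rceil$, $n=m^t$ and $1/\epsilon=30k^t=30n2^{-52t}$. For each coordinate projection $\lambda$ that is nonzero on $C$, apply Proposition 4.2, and run Lemma 2.2 with $\theta=G/2$ and $j=m$.

For a yes-instance, some choice of $\lambda$ gives the close case.

For a no-instance, every choice gives $GS_F\le1$. Since $\log n\le t^{1+\gamma}$, we have $(\log n)^{1-\gamma}\le t$. The promised error is therefore at most $30n2^{-51t}$. This is less than $G/2$ for large $m$, because $2^t/(tm^3)\to\infty$. So every choice of $\lambda$ gives the accurate case.

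This distinguishes the two kinds of instance in time $\mathrm{poly}(n)=2^{\mathrm{polylog}(m')}$. □

### 4.3 Analyzing the Distance Estimate: Proof of Lemma 4.1

The argument is that of Ben-Sasson and Sudan [4] and Viderman [23]. We use induction on $t$. For $t\le2$, either $V(z)=0$, or the stated bound exceeds the length of $z$.

For $t\ge3$, split the axes into three groups whose sizes differ by at most one. Any two groups contain at most $4t/5$ axes. Write $C^{\otimes t}=U_1\otimes U_2\otimes U_3$ accordingly. The relative distances $\rho_i$ of the codes $U_i$ satisfy $\rho_1\rho_2\rho_3\ge\rho:=16^{-t}$.

An *$i$-slice* is obtained by fixing the $i$th of the three grouped coordinates. Let $z^i$ be the result of replacing each $i$-slice of $z$ by a nearest word in the product of the other two codes. Let $Y$ be the set of points where $z,z^1,z^2,z^3$ are not all equal, and let $\eta=|Y|/n$. Each line lies in slices of two of the three types, so induction gives

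$$\eta n\le2m^22^{36t}\,V(z).$$

Call a slice *heavy* if $Y$ has density at least $\rho/2$ in it, and *light* otherwise. At most a $2\eta/\rho$ fraction of the slices of each type are heavy.

Suppose $z^1$ and $z^2$ differ at $(p_1,p_2,p_3)$. We claim that the 1-slice or the 2-slice through this point is heavy. On $(p_1,p_2,\cdot)$, they are distinct words of $U_3$, so they differ at a $\rho_3$ fraction of the points $(p_1,p_2,q)$. At each such point $z^3$ differs from one of them. By symmetry, assume it differs from $z^1$ at no fewer than half. For those $q$, the restrictions of $z^1$ and $z^3$ to $(p_1,\cdot,q)$ are distinct words of $U_2$. So $Y$ has density at least $\rho_2\rho_3/2$ in the 1-slice, as claimed.

Assume first that $\eta<\rho^2/2$. Let $I_i$ index the light $i$-slices. Less than a $\rho$ fraction of slices are heavy, so restriction to $I_i$ is injective on $U_i$. By the claim, $z^1=z^2$ on $I_1\times I_2\times I_3$. This common array lies in the product of the three restricted codes, so it is the restriction of some $x\in C^{\otimes t}$.

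On a light 1-slice, $x$ and $z^1$ are words of $U_2\otimes U_3$ that agree on $I_2\times I_3$. They are therefore equal on that slice. Hence

$$d(x,z)\le(\eta+2\eta/\rho)n\le3\eta n/\rho^2.$$

If $\eta\ge\rho^2/2$, the last bound holds for every codeword. In both cases the distance is at most $6\cdot2^{8t}\,m^22^{36t}V(z)\le m^22^{45t}V(z)$. □

## 5 Applying the Framework with Larger Privacy Parameters

In our reductions, $1/\epsilon$ is governed by the weight of the hidden word. Random codes appear to hide much lighter words than Theorem 2.4 provides.

**Assumption 5.1.** *Let $H$ be a uniform $\frac m2\times m$ binary matrix and let $k=\lceil\log^2m\rceil$. No polynomial-time algorithm distinguishes, with constant advantage, a pair $(H,s)$ with $s$ uniform from a pair $(H,He)$ with $e$ uniform of weight $k$.*

This is the fixed-weight, dual form of learning parity with noise, at a noise rate used in [5].

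Let $(C,\lambda)$ be the labelled code of the given system. With high probability it is well defined in both cases. In the planted case, $w(C,\lambda)\le k$. In the uniform case, each nonzero word lies in $C$ with probability at most $2^{1-m/2}$, and at most $2^{0.34m}$ words have weight below $m/16$. So $C$ has minimum distance at least $m/16$ with high probability.

### 5.1 Stable Bits and Untrusted Programs

**Corollary 5.2.** *Under Assumption 5.1, for every $\gamma\in(0,1)$ and each task below, there is a choice $\epsilon=\delta=1/\mathrm{polylog}(n)$ at which no efficient curator performs the task with success probability $2/3$.*

1. *Return $f(x)$ for every Boolean query $f$ and every $0.49n$-stable $x$.*
2. *Estimate $f(x)$ to within $n^{1-\gamma}$ for every $x$ and every query with $GS_f\le1$.*

*Proof.* For task 1, use Proposition 3.3 with $t=2$, $R=m/32$, $n=\lfloor R\rfloor$ and $1/\epsilon=30Lk^2$. For task 2, use Proposition 4.2 with a constant $t>3/\gamma$ and $1/\epsilon=30k^t$. Then $G=\Theta(n^{1-3/t})$ exceeds $2n^{1-\gamma}$ for large $n$. In each case Lemma 2.2 gives a distinguisher. □

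In task 2, a curator that ignores the data already achieves error $n$, and an inefficient curator achieves $\mathrm{polylog}(n)$.

### 5.2 Consistency of a Linear System

Consider a public list of linear equations over $\mathbb F_2$, of which $n$ are optional and the rest are mandatory. The bit $x_i$ says whether the $i$th optional equation is included. Let $f_{lin}(x)=1$ if the resulting system is inconsistent, and 0 otherwise.

**Theorem 5.3.** *Under Assumption 5.1, for some $\epsilon=\delta=\Theta(1/\log^4n)$, no polynomial-time private mechanism returns $f_{lin}(x)$ with probability $2/3$ on all $(\sqrt n/32-1)$-stable databases.*

*Proof.* Let $h_1,\dots,h_m$ be the columns of $H$. The unknowns are $y\in\mathbb F_2^m$ and, for each $i\in[m]$ and $u\in\{0,1\}$, vectors $p^{iu}\in\mathbb F_2^{m/2}$ and $q^{iu}\in\mathbb F_2^m$. The mandatory equations are $Hy=0$ and

$$y_i+u=\sum_jq^{iu}_j+u\langle p^{iu},s\rangle\qquad\text{for all }i,u.$$

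There are $n=4m^2$ optional equations,

$$q^{iu}_j=v\langle p^{iu},h_j\rangle\qquad\text{for }i,j\in[m]\text{ and }u,v\in\{0,1\}.$$

To sample $X_b$, draw $z$ from $\mathrm{Enc}_2(b)$, with top-level word $c$. Thus $Hc=bs$, and block $i$ satisfies $Hz_i=c_is$. Include exactly the optional equations with $v=z_{ij}$. If these equations hold for a pair $(i,u)$, its mandatory equation becomes

$$y_i+u=(c_i+u)\langle p^{iu},s\rangle.\tag{1}$$

In the planted case, Lemma 3.1 shows that $X_0,X_1$ are $4k^2$-coupled. Take $1/\epsilon=120k^2$. By Lemma 2.2, it remains to show that if $w(C,\lambda)\ge m/16$, then $f_{lin}$ equals $b$ after any set of fewer than $m/16=\sqrt n/32$ changes to $X_b$.

*Case 1: $b=1$.* Suppose there is a solution. For each $i$ untouched by the changes, equation (1) with $u=c_i$ gives $y_i=c_i$. So $y+c$ is a word of $C_1$ of weight below $m/16$, a contradiction.

*Case 2: $b=0$.* Let $J$ be the set of indices $j$ touched by the changes. Since $|J|<w(C,\lambda)$, the vector $s$ is not spanned by $\{h_j:j\in J\}$. Choose $p$ with $\langle p,s\rangle=1$ and $\langle p,h_j\rangle=0$ for all $j\in J$. Set $y=c$, $p^{iu}=p$ and $q^{iu}_j=z_{ij}\langle p,h_j\rangle$. The originally included equations hold, and so does every optional equation with $j\in J$. So do $Hy=0$ and (1). The system is therefore consistent. □

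*Remark 2.* A system is inconsistent exactly when its equations span the equation $0=1$. Give weight 0 to the included equations, weight 2 to the excluded ones, and weight 1 to $0=1$. Then $f_{lin}$ tells us whether this last element belongs to a minimum-weight basis. So, under Assumption 5.1, the *cost* of such a basis can be released efficiently with instance-specific accuracy (Section 2.1), but *membership* of one public element cannot.

## A Sparse Solutions of Linear Systems: Proof of Theorem 2.4

The encoding by power sums and its analysis by valuations follow [20]. We include the proof for completeness.

**The System.** Let $h=5M^2$ and $T=Mh^3$. Let $\mathbb F$ be a field of characteristic 2 with $6M^2h^5\le|\mathbb F|\le12M^2h^5$. Assign distinct elements $a_i\in\mathbb F$ to the variables of $\phi$, and let $P$ be the set of remaining elements.

There is one *main table* $*$. There is also a table $(\Gamma,b)$ for each clause $\Gamma$ and each assignment $b$ to its variables that satisfies it. For each table $\tau$ and each $p\in P$, the unknown bits describe a set $S_\tau(p)\subseteq\mathbb F$. We impose the following constraints, with the convention $0^0=1$.

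- (a) Every $S_*(p)$ has odd size.
- (b) For every clause $\Gamma$, the set $S_*(p)$ is the symmetric difference of the sets $S_{\Gamma,b}(p)$.
- (c) For every $\tau$ and $0\le j\le T$, the map $p\mapsto\sum_{w\in S_\tau(p)}w^j$ agrees on $P$ with a polynomial $\mu_j$ of degree at most $Mj$.
- (d) For every $\tau=(\Gamma,b)$, variable $i$ of $\Gamma$ and $0\le j\le T$, the map $p\mapsto\sum_{w\in S_\tau(p)}\big(\frac{w-b_i}{p-a_i}\big)^j$ agrees on $P$ with a polynomial $\eta_j$ of degree at most $Mj$.

Using the parity checks of Reed–Solomon codes, these form an inhomogeneous linear system over $\mathbb F_2$ of size $\mathrm{poly}(M)$. Let $k=(u+1)|P|$, where $u$ is the number of clauses. Then $k\le M^{14}$.

**Completeness.** Given a satisfying assignment $\sigma$, choose a polynomial $Q$ of degree less than $M$ with $Q(a_i)=\sigma_i$. Put $S_\tau(p)=\{Q(p)\}$ in the main table and, for each clause, in the table that agrees with $\sigma$. Leave the other tables empty. This is a solution of weight $k$.

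**Soundness.** Consider a solution of weight at most $2Mk\le h|P|/2$. At least half of the points $p\in P$ satisfy $|S_\tau(p)|\le h$ for all $\tau$. Call these points *good*. Let $\Omega$ be an algebraic closure of $\mathbb F(X)$.

**Claim A.1.** *For each table $\tau$ there is a set $A_\tau\subseteq\Omega$ of size at most $h$ such that the polynomials in (c) and (d) satisfy*

$$\mu_j=\sum_{\alpha\in A_\tau}\alpha^j,\qquad \eta_j=\sum_{\alpha\in A_\tau}\Big(\frac{\alpha-b_i}{X-a_i}\Big)^j.$$

*Proof.* Let $r$ be the largest size of $S_\tau(p)$ at a good point. If $r=0$, all the polynomials vanish identically, and we take $A_\tau=\emptyset$.

Otherwise let $\Delta=\det(\mu_{l+l'})_{0\le l,l'<r}$. At a good point this matrix equals $WW^\top$, where $W$ is the $r\times|S_\tau(p)|$ Vandermonde matrix of $S_\tau(p)$. So $\Delta(p)\ne0$ exactly when $|S_\tau(p)|=r$. In particular $\Delta\ne0$. Since $\deg\Delta\le Mh^2$, the set $P'$ of good points with $\Delta(p)\ne0$ has size at least $|P|/2-Mh^2>2Mh^2T$.

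Let $B(Y)$ be the determinant with rows $(\mu_l,\dots,\mu_{l+r})$ for $0\le l<r$, and last row $(1,Y,\dots,Y^r)$. Its coefficients are polynomials in $X$ of degree at most $Mh^2$, and its leading coefficient is $\Delta$. At $X=p\in P'$ and $Y\in S_\tau(p)$, all $r+1$ rows lie in a space of dimension $r$. So $B$ specializes at $p$ to $\Delta(p)\prod_{w\in S_\tau(p)}(Y-w)$. Its discriminant is therefore nonzero, and it has $r$ distinct roots in $\Omega$. Let $A_\tau$ be this set of roots.

For $v\in\mathbb F$, the sum $\sum_{\alpha\in A_\tau}(\alpha-v)^j$ is a polynomial of total degree at most $j$ in the coefficients of $B/\Delta$. Hence $\Delta^j\sum_\alpha(\alpha-v)^j$ is a polynomial in $X$ of degree at most $Mh^2j$. Its value at $p\in P'$ is $\Delta(p)^j\sum_{w\in S_\tau(p)}(w-v)^j$.

For $v=0$, it agrees on $P'$ with $\Delta^j\mu_j$. For $v=b_i$, it agrees on $P'$ with $\Delta^j(X-a_i)^j\eta_j$. All these polynomials have degree at most $2Mh^2T<|P'|$, so both agreements are identities. □

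For each variable $i$, fix a valuation $\nu_i$ on $\Omega$ that extends the order of vanishing at $X=a_i$.

**Claim A.2.** *If $\alpha\in A_{\Gamma,b}$ and $i$ is a variable of $\Gamma$, then $\nu_i(\alpha-b_i)>0$.*

*Proof.* Let $\xi_1,\dots,\xi_r$ be the elements $(\alpha-b_i)/(X-a_i)$ for $\alpha\in A_{\Gamma,b}$, ordered so that $\xi_1$ has the least valuation. It suffices to rule out $\nu_i(\xi_1)=-\theta<0$.

The element $\xi_1$ is a root of a polynomial of degree $r\le h$ over $\mathbb F(X)$. Two nonzero terms of that equation must have equal valuation, which gives $\theta\ge1/h$.

By Claim A.1, $\prod_{l<l'}(\xi_l-\xi_{l'})^2$ equals the $r\times r$ Hankel determinant of the $\eta_j$. This is a nonzero polynomial of degree at most $Mh^2$, so its valuation is at most $Mh^2$. Each difference $\xi_l-\xi_{l'}$ has valuation at least $-\theta$. Writing $\pi(Y)=\prod_{l>1}(Y-\xi_l)=\sum_j\pi_jY^j$, we get

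$$\nu_i(\pi(\xi_1))\le Mh^2/2+h^2\theta/2.$$

On the other hand, $\xi_1^{T-h}\pi(\xi_1)=\sum_j\pi_j\eta_{T-h+j}$. The right side has valuation at least $-h\theta$, because the $\eta_j$ are polynomials. Comparing valuations and dividing by $\theta\ge1/h$ gives

$$T\le Mh^3/2+h^2/2+2h<Mh^3,$$

a contradiction. □

By (a), the main table has $\mu_0=1$, so $A_*$ is nonempty. Fix $\alpha\in A_*$.

For a clause $\Gamma$, consider the symmetric difference of $A_*$ and the at most seven sets $A_{\Gamma,b}$. It has at most $8h\le T$ elements. By (b) and Claim A.1, its power sums of orders $0,\dots,T$ all vanish. A Vandermonde matrix on distinct elements is invertible, so this symmetric difference is empty. Thus $\alpha\in A_{\Gamma,b}$ for some $b$ that satisfies $\Gamma$.

For each variable $i$, at most one bit $\sigma_i$ satisfies $\nu_i(\alpha-\sigma_i)>0$. Choose that bit if it exists, and 0 otherwise. By Claim A.2, the assignment $\sigma$ satisfies every clause of $\phi$. □
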